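# Recovering the low resolution error covariance in nonparametric regression experiments with wavelet-whitened noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider regression with a periodic Hölder($\alpha$) mean, $1/2<\alpha<1$, and Gaussian errors that are decorrelated by a known compactly supported wavelet basis. The variances at the different resolution levels are unknown but lie within a constant factor of a known power law. At low resolution the coefficients of the mean can be far larger than those of the errors. We show that some of these variances can nevertheless be estimated when the wavelet is rougher than the mean. Under an $L_2$ regularity condition that the Haar and Daubechies bases satisfy, we find the minimax rate at every level up to a factor $n^{o(1)}$. Its exponent is determined by the $L_q$ regularity spectrum of the wavelet. This gives a sharp threshold, as a fraction of $\log_2 n$, for the levels at which consistent estimation is possible. If instead the variances follow a known decreasing power law and the origin of the dyadic grid is unknown, the same threshold separates the binary digits of the origin that can be recovered from those that cannot.

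**AMS 2000 subject classifications:** Primary 62G20; secondary 62B15, 62G08, 42C40.

**Keywords and phrases:** nonparametric regression, correlated errors, variance estimation, minimax rate, wavelet regularity.

## 1. Introduction

The data in a nonparametric regression (NPR) experiment are

$$Y_i=\mu(i/n)+\xi_i,\qquad i=1,\dots,n=2^J, \tag{1}$$

with an unknown smooth mean $\mu$ and Gaussian errors $\xi_i$. Carter (2009) modeled long memory by making the wavelet coefficients of the errors independent, with a variance at level $j$ proportional to

$$\bar\sigma_j^2=n^{-(1+\beta)}2^{\beta(j+1)},\qquad -1<\beta\le 0 .$$

He showed that this law can be fitted at high resolution and then used at the low resolution levels that carry the information about $\mu$. The low resolution variances are thus obtained by extrapolation. We ask how far down the data determine these variances when there is no exact law to extrapolate.

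There is an obvious candidate for the answer. For a Hölder($\alpha$) mean, the ratio of a squared coefficient of $\mu$ to the noise variance can be of order

$$A_j=n^{1+\beta}2^{-j(2\alpha+1+\beta)} .$$

The usual estimators of the variance at level $j$ use only the coefficients at that level (Johnstone and Silverman, 1997; Abry and Veitch, 1998). The mean of their squares has relative error $O(A_j+2^{-j/2})$. This bound is useless for $j\le x_cJ$, where $x_c=(1+\beta)/(2\alpha+1+\beta)$, and these are the levels that an optimal projection estimator of $\mu$ retains.

This answer is wrong when the wavelet is rougher than the mean. The errors at level $j$ then have singularities, at known locations, that the mean cannot imitate. How much they reveal is governed by an index $p\in(2,\infty]$, defined in Section 1.2. The index is infinite exactly when the scaling function is Hölder of every order below $\alpha$.

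**Theorem 1.** *Fix $1/2<\alpha<1$, $-1<\beta\le0$, $M>0$, $B>1$ and a compactly supported wavelet basis satisfying (3), all known. Observe (1) with $\mu\in\mathcal M(M,\alpha)$ and with the errors of Section 1.3, whose coefficients have variances $v_j\bar\sigma_j^2$ for unknown $v_j\in[1/B,B]$. Let*

$$r_j=2^{-j/2}\max\big(1,\,2^{j/2}A_j\big)^{1-2/p}.$$

*The following hold for every $\eta>0$.*

*(a) There are (possibly randomized) estimators $\hat v_j$ such that*

$$\sup_{\mu,v}\ \mathbb P\big(|\hat v_j-v_j|>n^{\eta}r_j\ \text{ for some } 0\le j<J\big)\to0 .$$

*(b) For any sequence of levels $0\le j<J$, with $\varepsilon=\min(B-1,\,n^{-\eta}r_j)$,*

$$\liminf_{n\to\infty}\ \inf_{\hat v}\ \sup_{\mu,v}\ \mathbb P\big(|\hat v-v_j|\ge\varepsilon/2\big)\ge\tfrac12 .$$

*This remains true if it is known that $v_l=1$ for all $l\ne j$.*

In particular, if $j/J\to x$, then $v_j$ can be estimated at a polynomial rate for $x>x_*$ and has no uniformly consistent estimator for $x<x_*$, where

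$$x_*=\frac{1+\beta}{2\alpha+1+\beta+1/(p-2)} .$$

We have $x_*<x_c$ whenever $p<\infty$. For the Haar basis with $\alpha=3/4$ and $\beta=-1/2$, the threshold moves from $x_c=1/4$ to $x_*=1/7$.

The proof has two parts. Lemma 1 constructs a filter that nearly removes the mean, and whose response to the errors changes in a known way when it is moved one step along the grid. Lemma 2 constructs a random Hölder mean that absorbs most of the covariance of one level.

These lemmas also apply to the eigenfunctions of the covariance, which Carter (2009, Section 3.2) argued must be known. The errors are not stationary, so even for a known wavelet the eigenfunctions depend on where the dyadic grid starts.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\beta<0$ and that every $v_j$ equals 1. Replace $\xi_i$ in (1) by its cyclic shift $\xi_{i-nu}$, where $u=\sum_{l=1}^Ju_l2^{-l}$ has unknown binary digits $u_l$. Let $0<x<1$.*

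*(a) If $x>x_*$, all the digits $u_l$ with $l\ge xJ$ can be recovered with probability tending to one, uniformly in $\mu$ and $u$.*

*(b) If $x<x_*$, then for any test between two origins that differ only in digits with $l\le xJ$, the maximal error probabilities sum to at least $1-o(1)$.*

*Consequently, the experiment that discloses the first $\lfloor xJ\rfloor$ digits along with the data is asymptotically equivalent to the one that discloses $u$ if $x>x_*$, and is not if $x<x_*$.*

The closest earlier result that we know is that of Wang et al. (2008), who found the effect of an unknown mean on variance estimation with independent errors. For a parametric variance their rate is $\max(n^{-2\alpha},n^{-1/2})$, which corresponds to the bound $A_j+2^{-j/2}$ at the top level. We take from them the idea of imitating extra variance by a random mean. In our problem the mean can do this only in part, which produces the new exponents. Park and Jung (2026) study covariances on dependency graphs under unknown means. The equivalence theory for correlated errors was extended by Schmidt-Hieber (2014) and Dette and Kroll (2021), in both cases for a known covariance.

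Sections 2 and 3 contain the two lemmas and the proof of Theorem 1, and Section 4 proves Theorem 2. Supporting bounds are collected in Sections 5 and 6. Section 7 computes $p$ for the Haar and Daubechies bases.

### 1.1. Comparing experiments

We write $\delta(\mathbb P,\mathbb Q)$ for the total variation distance. Two sequences of experiments are asymptotically equivalent if a randomization of each reproduces the other to within $o(1)$ in this distance, uniformly in the parameter (Le Cam, 1986). Randomized procedures are allowed throughout.

Our lower bounds use a standard fact. Suppose that each of two hypotheses carries a prior on $\mu$ giving probability $1-o(1)$ to the parameter set, and that the two marginal laws of the data are at distance $o(1)$. Then the maximal error probabilities of any test sum to at least $1-o(1)$.

Constants $c,C>0$ may depend on $\alpha,\beta,M,B$, the wavelet and fixed exponents. The $L_2$ norm is $\|\cdot\|$, the Hilbert–Schmidt norm is $\|\cdot\|_{HS}$, and sequence norms are $|\cdot|_q$.

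### 1.2. Wavelet basis

Let $\phi$ be a real scaling function with orthonormal integer translates, integral one and support $[0,N]$ (Daubechies, 1992). Together with its wavelet $\psi$, it satisfies

$$\phi(t)=\sum_{i=0}^Na_i\phi(2t-i),\qquad \psi(t)=\sum_{i=0}^Nb_i\phi(2t-i),\qquad b_i=(-1)^ia_{N-i}.$$

Finite sequences are identified with Laurent polynomials, as in $a(z)=\sum a_iz^i$. Then $a(1)=2$, $a(-1)=0$ and $\int\psi=0$.

For any function $f$, put $f_{jk}(t)=2^{j/2}f(2^jt-k)$, periodized when we work on the circle. Let $P_j$ be the projection onto the span $\mathcal V_j$ of the $\phi_{jk}$, and let $\Pi_j=P_{j+1}-P_j$.

The set $\mathcal M(M,\alpha)$ consists of the functions of period one with

$$[\mu]_\alpha=\sup_{t\neq t'}\frac{|\mu(t)-\mu(t')|}{|t-t'|^\alpha}\le M .$$

Their wavelet coefficients are bounded by $C2^{-j(\alpha+1/2)}$, which is of order $\bar\sigma_jA_j^{1/2}$.

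Iterating the refinement equation gives $\phi(t)=\sum_ia^{(m)}_i\phi(2^mt-i)$ with $a^{(m)}(z)=\prod_{l<m}a(z^{2^l})$. The differences $d^{(m)}_i=a^{(m)}_i-a^{(m)}_{i-1}$ vanish outside $0\le i\le N2^m$. For $q\ge1$, define

$$\tau(q)=-\lim_{m\to\infty}\frac1m\log_2\sum_i\big|d^{(m)}_i\big|^q,\qquad F(q)=\tau(q)+1+\beta-\alpha(q-2). \tag{2}$$

Section 6 checks that $\tau$ exists and is finite and concave. It is a familiar object: $(\tau(q)+1)/q$ is the $L_q$ Lipschitz exponent of $\phi$ (Jia, 1995; Lau and Ma, 1997). We assume that

$$F(2)=\tau(2)+1+\beta>0, \tag{3}$$

which says that the $L_2$ exponent exceeds $-\beta/2$. The index in Theorem 1 is

$$p=\sup\{q\ge2:F(q)>0\}.$$

By concavity, $F$ is positive on $[2,p)$, and is negative with negative slope on $(p,\infty)$.

Write $r_j(q)$ for $r_j$ with $p$ replaced by $q$. It is decreasing in $j$. Because $2^{j/2}A_j\le n$, the ratio of $r_j(q)$ to $r_j$ lies between $n^{-2|1/p-1/q|}$ and $n^{2|1/p-1/q|}$.

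### 1.3. Error structure

Let $\sigma_j^2=v_j\bar\sigma_j^2$, where $v_j\in[1/B,B]$ for $-1\le j<J$ and $v_j=1$ for $j\ge J$. On the circle, put

$$\Sigma=\sigma_{-1}^2P_0+\sum_{j\ge0}\sigma_j^2\Pi_j ,$$

and write $\bar\Sigma$ for the case $v\equiv1$. The errors in (1) are centered Gaussian variables such that $n^{-1/2}\sum_i\xi_i\phi_{Ji}$ has covariance $\Sigma P_J$. Carter's model is the case of constant $v_j$.

The corresponding continuous experiment observes a Gaussian process $Y(f)$, $f\in L_2$, with mean $\langle\mu,f\rangle$ and covariance $\langle f,\Sigma g\rangle$. Section 5 shows that the NPR data are within $o(1)$ of the restriction of this process to $\mathcal V_J$, and that they can be extended to within $o(1)$ of the whole process. We therefore use the whole process for upper bounds and its restriction for lower bounds.

## 2. Filtering out the mean

In this section the projections act on the real line, so negative levels are allowed.

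**Lemma 1.** *Let $p<q<\infty$. For each $s\ge1$ there is $\lambda\in L_2(\mathbb R)$, supported in an interval that does not depend on $s$, such that*

$$|\langle\lambda,f\rangle|\le Cs^{-1}[f]_\alpha\ \text{ for all }f,\qquad \|P_0\lambda\|^2+\sum_{l\ge0}2^{\beta l}\|\Pi_l\lambda\|^2\le Cs^{q-2}, \tag{4}$$

*and, with $\lambda^+(t)=\lambda(t-1)$,*

$$P_{-1}\lambda=0,\qquad P_{-2}\lambda^+=0,\qquad \|P_{-1}\lambda^+\|=1. \tag{5}$$

*For $s=1$, such a function exists also when $p=\infty$.*

*Proof.* **Step 1.** We first find $\lambda_0$, supported in $[-1,2N]$, that satisfies (4) and $\langle\lambda_0,\phi\rangle=1$. For $s=1$ and any $p$, the function $\phi(t)-\phi(t+1)$ will do.

In general, choose $q'\in(p,q)$ at which $\tau$ is differentiable, and put $h=\tau'(q')$. Then $F(q')<0$ and $h<\alpha$. For a small $\epsilon\in(0,\alpha-h)$, let

$$S=\big\{i:\ 2^{-m(h+\epsilon)}\le|d^{(m)}_i|\le2^{-m(h-\epsilon)}\big\}.$$

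For small $\gamma>0$, the indices above and below this range contribute to $\sum_i|d_i^{(m)}|^{q'}$ at most

$$2^{m\gamma(h-\epsilon)}\sum_i|d_i^{(m)}|^{q'+\gamma}\qquad\text{and}\qquad 2^{-m\gamma(h+\epsilon)}\sum_i|d_i^{(m)}|^{q'-\gamma},$$

respectively. Since $\tau(q'\pm\gamma)=\tau(q')\pm\gamma h+o(\gamma)$, both are exponentially smaller than $2^{-m\tau(q')}$ once $\gamma$ is small enough. Hence $S$ carries almost all of the sum, and

$$\#S\ge2^{m(q'(h-\epsilon)-\tau(q')-o(1))}.$$

Put $c_i=1/(d_i^{(m)}\,\#S)$ for $i\in S$ and $c_i=0$ otherwise, and define

$$\lambda_0(t)=2^m\sum_ic_i\big[\phi(2^mt-i)-\phi(2^mt-i+1)\big].$$

Then $\langle\lambda_0,\phi\rangle=\sum_i c_id_i^{(m)}=1$. Each term compares two averages of $f$ taken $2^{-m}$ apart, so

$$|\langle\lambda_0,f\rangle|\le C2^{-m\alpha}|c|_1[f]_\alpha\le C2^{-m(\alpha-h-\epsilon)}[f]_\alpha .$$

For $0\le l\le m$ we have $\langle\lambda_0,\phi_{lk}\rangle=2^{l/2}\sum_ic_i\,d^{(m-l)}_{i-2^{m-l}k}$. Each $i$ contributes for at most $N+1$ values of $k$. The Cauchy–Schwarz inequality therefore gives $\|P_l\lambda_0\|^2\le C2^l|c|_2^2\,|d^{(m-l)}|_2^2$. As $\lambda_0\in\mathcal V_m$, the second quantity in (4) is at most

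$$C\sum_{l=0}^m2^{\beta l}\|P_l\lambda_0\|^2\le C2^{(1+\beta)m}|c|_2^2\sum_{l\ge0}2^{-(1+\beta)l}|d^{(l)}|_2^2 .$$

The last series converges by (3), and $|c|_2^2\le2^{2m(h+\epsilon)}/\#S$. The bound is thus at most $2^{m(\zeta+o(1))}$, where

$$\zeta=F(q')+(q'-2)(\alpha-h)+(q'+2)\epsilon .$$

For small $\epsilon$ we have $\zeta<(q-2)(\alpha-h-\epsilon)$. Taking the least $m$ beyond a fixed constant for which $2^{m(\alpha-h-\epsilon)}\ge s$ gives (4).

**Step 2.** We combine translates of $\lambda_0$ to obtain (5). Let $w(z)=\sum_i\langle\lambda_0,\phi_{0i}\rangle z^i$. Its exponents lie in a fixed range. Dividing $\lambda_0$ by $|w|_2\ge1$ preserves (4), so we may suppose that $|w|_2=1$.

If a function has scaling coefficients $U$ at one level, its scaling coefficients at the next lower level are $TU$, where $(TU)(z^2)$ is the even part of $2^{-1/2}U(z)a(1/z)$. For any Laurent polynomial $Q$,

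$$T\big(U(z)Q(z^2)\big)=Q\cdot TU .$$

Orthogonality gives $Tb=0$. Thus $b(z)a(1/z)$ is odd, and $E=T(zb)$ is not zero. With $\iota^2=-1$, define real Laurent polynomials $W$ and $U$ by

$$W(z^4)=w(z)w(\iota z)w(-z)w(-\iota z),\qquad U(z)=b(z)\,b(z^2)\,E(-z^2)\,W(z^4).$$

Then $TU=0$, and

$$T(zU)=b(z)\,E(z)E(-z)\,W(z^2)\ne0 .$$

This is $b(z)$ times a polynomial in $z^2$, so $T^2(zU)=0$. Moreover, $|T(zU)|_2$ is a positive continuous function of $w$ on a fixed compact sphere, so it is bounded below.

Write $U=Rw$. The polynomial $R$ has bounded coefficients and a bounded range of exponents. Put

$$\lambda(t)=\frac1{|T(zU)|_2}\sum_iR_i\,\lambda_0(t-i).$$

The three identities above give (5). Integer translations commute with $P_l$ for $l\ge0$, so (4) is preserved. $\square$

## 3. Hiding a resolution level in the mean

A rough wavelet is not an admissible mean, but it can be split into pieces whose Hölder norms grow as their visibility in the noise decreases.

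Let $2<q<p$ and $\kappa=q/2-1$. For each $j$, Section 6 constructs linear maps $G_\nu:\mathbb R^{2^j}\to L_2$, $\nu\ge0$, such that $\sum_\nu G_\nu c=\sum_kc_k\psi_{jk}$ and

$$[G_\nu c]_\alpha\le C2^{\nu+j(\alpha+1/2)}|c|_\infty,\qquad \bar\sigma_j\|\bar\Sigma^{-1/2}G_\nu c\|\le C2^{-\kappa\nu}|c|_2 . \tag{6}$$

The second bound also holds for every translate of $\bar\Sigma$.

We have $\Pi_j=\sum_{\nu,\nu'}G_\nu G_{\nu'}^*$, and the mean will absorb the terms with $\nu+\nu'\le L$. This truncation resembles the hyperbolic truncation that Robins et al. (2008) use in constructing estimators.

**Lemma 2.** *Let $2<q<p$, $0\le j<J$ and $0\le L\le3J$, with $L$ an integer. There are symmetric operators $\Gamma_j$ and $H_j$ with the following properties.*

*(i) Each of $\bar\sigma_j^2\Gamma_j$ and $\bar\sigma_j^2(\Gamma_j\pm H_j)$ is the covariance of a centered Gaussian function $f$ with $[f]_\alpha^2\le CJ^32^L/A_j$, except with probability at most $1/n$.*

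*(ii) For $\bar\Sigma$ and each of its translates,*

$$\bar\sigma_j^2\big\|\bar\Sigma^{-1/2}(\Pi_j-H_j)\bar\Sigma^{-1/2}\big\|_{HS}\le CJ\,2^{j/2-\kappa L}.$$

*Proof.* Put

$$H_j=\sum_{\nu+\nu'\le L}G_\nu G_{\nu'}^*,\qquad \Gamma_j=2^{L+1}\sum_{\nu\le L}4^{-\nu}G_\nu G_\nu^* .$$

For $\theta\in\{-1,0,1\}$, consider the matrix with entries

$$2^{L+1}4^{-\nu}\mathbf 1\{\nu=\nu'\}+\theta\,\mathbf 1\{\nu+\nu'\le L\},\qquad 0\le\nu,\nu'\le L .$$

Multiplying on both sides by $\mathrm{diag}(2^\nu)$ gives $2^{L+1}I$ plus a symmetric matrix whose absolute row sums are below $2^{L+1}$. The matrix is therefore positive definite. Its diagonal entries are at most $3\cdot2^L4^{-\nu}$.

Let the vectors $(Z_{\nu k})_{\nu\le L}$ be centered Gaussian with this covariance, independently over $k$. Then $f=\bar\sigma_j\sum_{\nu\le L} G_\nu Z_\nu$ has covariance $\bar\sigma_j^2(\Gamma_j+\theta H_j)$. With probability at least $1-1/n$, every $|Z_{\nu k}|$ is at most $C\sqrt J\,2^{L/2-\nu}$. Summing the first bound in (6) over $\nu\le L$ proves (i).

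Each $G_\nu G_{\nu'}^*$ has rank at most $2^j$. By the second bound in (6), the left side of (ii) is at most

$$C2^{j/2}\sum_{\nu+\nu'>L}2^{-\kappa(\nu+\nu')}\le C(L+1)2^{j/2-\kappa L}. \qquad\square$$

### 3.1. Proof of Theorem 1

**Part (a).** The estimator $2^{-j}\sum_kY(\psi_{jk})^2$ of $\sigma_j^2$ has root mean squared error at most $C\bar\sigma_j^2(A_j+2^{-j/2})$. If $p=\infty$, this is at most $C\bar\sigma_j^2r_j$ at every level, and Chebyshev's inequality finishes the proof.

Suppose $p<\infty$, and choose $q>p$ with $r_j(q)\le n^{\eta/2}r_j$ for all $j$. Let $j_1$ be the first level with $2^{j/2}A_j\le1$. It is below $J$ for large $n$. For $j\ge j_1$ we keep the estimator above. For $j$ below a fixed constant $j_0$, the choice $\hat v_j=1$ suffices because $n^\eta r_j\to\infty$.

For $j_0\le j<j_1$, take $\lambda$ from Lemma 1 with $s^q=\max(1,2^{j/2}A_j)$, and put $X_k=Y(\lambda_{j+2,k})$. For $j_0$ large enough, periodization does not change the coefficients of $\lambda_{j+2,k}$ at levels $j$ and above. When $k$ is a multiple of four, (5) gives

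$$\operatorname{Var}X_k=\sigma_{j+1}^2\|P_0\lambda\|^2+\sum_{l\ge0}\sigma_{j+2+l}^2\|\Pi_l\lambda\|^2 .$$

Replacing $\lambda$ by $\lambda^+$ changes none of these norms, but moves one unit of squared norm from level $j+1$ to level $j$. Hence

$$\operatorname{Var}X_{k+1}-\operatorname{Var}X_k=\sigma_j^2-\sigma_{j+1}^2 .$$

All the other unknown variances have cancelled. We estimate this difference by

$$D_j=2^{-j}\sum_{k=0}^{2^j-1}\big(X_{4k+1}^2-X_{4k}^2\big).$$

By (4), the variables in this sum satisfy

$$(\mathbb EX_k)^2\le C\bar\sigma_j^2A_js^{-2},\qquad \operatorname{Var}X_k\le C\bar\sigma_j^2s^{q-2}.$$

Each involves only wavelets of level at least $j$ whose supports meet that of its filter. Each is therefore independent of all but a bounded number of the others. It follows that the root mean squared error of $D_j$ is at most

$$C\bar\sigma_j^2\big(A_js^{-2}+2^{-j/2}s^{q-2}\big)\le C\bar\sigma_j^2\,r_j(q). \tag{7}$$

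Now set $\hat\sigma_j^2=\hat\sigma_{j_1}^2+\sum_{l=j}^{j_1-1}D_l$ and $\hat v_j=\hat\sigma_j^2/\bar\sigma_j^2$. Neither $\bar\sigma_l$ nor $r_l(q)$ increases with $l$, so $\hat v_j$ has root mean squared error at most $CJr_j(q)$. Chebyshev's inequality and a sum over $j$ bound the probability in (a) by $CJ^3n^{-\eta}$.

**Part (b).** We may assume $\eta\le1$. We test $v_j=1$ against $v_j=1+\varepsilon$, with all other $v_l$ equal to 1. An estimator with error below $\varepsilon/2$ would decide this test correctly.

If $2^{j/2}A_j\le1$, take $\mu=0$. By (8) in Section 5, the two laws are at distance at most $\frac32\varepsilon2^{j/2}\le\frac32n^{-\eta}$.

Otherwise $r_j\le A_j$, so $A_j/\varepsilon\ge n^\eta$. Choose $2<q<p$ with $r_j\le n^{\eta/2}r_j(q)$. Apply Lemma 2 with

$$L=\big\lfloor\log_2\big(A_j/(\varepsilon J^4)\big)\big\rfloor ,$$

which lies in $[0,3J]$ for large $n$. Give $\mu$ the centered Gaussian prior with covariance $\varepsilon\bar\sigma_j^2(\Gamma_j+H_j)$ under $v_j=1$, and with covariance $\varepsilon\bar\sigma_j^2\Gamma_j$ under $v_j=1+\varepsilon$. By (i), both priors have $[\mu]_\alpha^2\le C/J$ with probability tending to one.

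The marginal laws of the process are centered Gaussian. Their covariances dominate $\bar\Sigma$ and differ by $\varepsilon\bar\sigma_j^2(\Pi_j-H_j)$. Since $r_j(q)^{q/2}=2^{-j/2}A_j^\kappa$, (ii) and (8) bound their distance on $\mathcal V_J$ by

$$CJ\varepsilon2^{j/2}\left(\frac{\varepsilon J^4}{A_j}\right)^{\kappa}=CJ^{1+4\kappa}\left(\frac{\varepsilon}{r_j(q)}\right)^{q/2}\le CJ^{1+4\kappa}n^{-\eta q/4}\to0 .$$

This proves Theorem 1. $\square$

### 3.2. Remarks on the parameter set

The improvement depends on the Hölder condition itself, and not only on the coefficient bounds that it implies. Suppose the mean is restricted only by $|\langle\mu,\psi_{jk}\rangle|\le M2^{-j(\alpha+1/2)}$. Independent $\mathcal N(0,\varepsilon\bar\sigma_j^2)$ coefficients at level $j$ reproduce $v_j=1+\varepsilon$ exactly, and they obey the bound with high probability if $\varepsilon\le A_j/J^2$. For that set the threshold is $x_c$, whatever the wavelet.

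We have not determined the factors $n^{o(1)}$ or the behavior at $x=x_*$. The estimators also use the exact decorrelation by the given wavelet, and we make no claim about stationary fractional noise.

## 4. Estimating the origin of the grid

A superscript $u$ will denote translation by $u$, so the process now has covariance $\bar\Sigma^u$. The operators $P_l^u$ and $\Pi_l^u$ depend only on $u$ modulo $2^{-l}$. The digits of $u$ can therefore be read one at a time, beginning with the least significant.

### 4.1. Proof of Theorem 2

**Part (a).** Suppose that $u_{l+1},\dots,u_J$ are known, where $l\ge xJ$. The set $\mathcal M(M,\alpha)$ is translation invariant, so we may shift the data and assume that these digits vanish.

Put $j=l-2$ and define the $X_k=Y(\lambda_{lk})$ as in Section 3.1. If $p<\infty$, choose $q>p$ so close to $p$ that $r_j(q)\le Cn^{-c}$ for all these levels. If $p=\infty$, use $s=1$, for which the bound in (7) is $C\bar\sigma_j^2r_j$, and again $r_j\le Cn^{-c}$.

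Let $Q_0$ and $Q_1$ be the averages of $X_k^2$ over even and odd $k$. We estimate $u_l$ by the index of the smaller one.

By (5), $\|P_{l-1}^u\lambda_{lk}\|$ is 0 if $k\equiv u_l \pmod 2$ and is 1 otherwise. Let $\Sigma'$ be obtained from $\bar\Sigma^u$ by lowering all its eigenvalues on $\mathcal V_{l-1}^u$ to $\bar\sigma_{l-2}^2$. Under $\Sigma'$, the variables of the correct parity have a common variance $\omega$. The others have variance $\omega+g$, where

$$g=\bar\sigma_{l-2}^2-\bar\sigma_{l-1}^2=(1-2^\beta)\bar\sigma_j^2>0 .$$

Using the scaling functions as a basis of $\mathcal V_{l-1}^u$ shows that, under $\Sigma'$, each $X_k$ is independent of all but a bounded number of the others.

The law of $Q_{u_l}$ is the same under $\Sigma'$ and $\bar\Sigma^u$. The calculation leading to (7) gives

$$\mathbb P(Q_{u_l}\ge\omega+g/2)\le Cn^{-2c}.$$

For mean zero and covariance $\Sigma'$, the same calculation gives

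$$\mathbb P(Q_{1-u_l}\le\omega+g/2)\le Cn^{-2c}.$$

The actual process is obtained by adding $\mu$ and an independent process with covariance $\bar\Sigma^u-\Sigma'$. A shift cannot increase the probability that a centered Gaussian vector lies in a centered ball (Anderson, 1955), so the second bound persists. The probability of a mistake at some digit is at most $CJn^{-2c}$.

**Part (b).** Put $j=\lfloor xJ\rfloor$ and let $u-u'\in2^{-j}\mathbb Z$. Then

$$\bar\Sigma^u-\bar\Sigma^{u'}=\sum_{0\le l<j}\bar\sigma_l^2\big(\Pi_l^u-\Pi_l^{u'}\big).$$

Because $x<x_*$, there is $2<q<p$ with $A_j\ge r_j(q)\ge n^c$. Apply Lemma 2 at every level $0\le l<j$ with the same $L=\lfloor\log_2(A_j/J^4)\rfloor$. Under the origin $u$, give $\mu$ the centered Gaussian prior with covariance

$$\sum_{0\le l<j}\bar\sigma_l^2\big(\Gamma_l^u-H_l^u+\Gamma_l^{u'}\big).$$

Under $u'$, interchange $u$ and $u'$. By (i), with probability at least $1-2J/n$,

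$$[\mu]_\alpha\le C\sum_{l<j}(J^32^L/A_l)^{1/2}\le CJ^{-1/2}.$$

The two marginal covariances differ by

$$\sum_{0\le l<j}\bar\sigma_l^2\big[(\Pi_l-H_l)^u-(\Pi_l-H_l)^{u'}\big].$$

By (ii) and (8), the marginal laws on $\mathcal V_J$ are at distance at most

$$CJ2^{j/2-\kappa L}\le CJ^{1+4\kappa}r_j(q)^{-q/2}\to0 .$$

For the final assertion, if $x>x_*$ then part (a) supplies the undisclosed digits. If $x<x'<x_*$, consider two origins that differ only in digit $\lfloor x'J\rfloor$. They are distinguished without error in one experiment and, by (b), asymptotically not at all in the other. $\square$

## 5. Total variation bounds

We first justify the reduction in Section 1.3, following the argument for Theorem 1 of Carter (2009). Add independent Gaussian noise with the known covariance $\Sigma(I-P_J)$ to $n^{-1/2}\sum_iY_i\phi_{Ji}$. The result has covariance $\Sigma$ and mean $\mu_n=n^{-1/2}\sum_i\mu(i/n)\phi_{Ji}$.

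The Hölder condition gives $\|\mu_n-P_J\mu\|^2\le Cn^{-2\alpha}$ and $\|\Pi_l\mu\|^2\le C2^{-2\alpha l}$. The eigenvalues of $\Sigma$ on $\mathcal V_J$ are at least $1/(Bn)$. Therefore

$$\|\Sigma^{-1/2}(\mu_n-\mu)\|^2\le Cn^{1-2\alpha}+Cn^{1+\beta}\sum_{l\ge J}2^{-l(2\alpha+\beta)}\le Cn^{1-2\alpha}.$$

The extended data are thus within $Cn^{1/2-\alpha}$ of the continuous process, uniformly in the parameters. Their restriction to $\mathcal V_J$ is a one-to-one function of the NPR data. A translation by a multiple of $1/n$ changes neither $P_J$ nor the $\Pi_l$ with $l\ge J$, so this also covers Theorem 2.

For positive definite matrices $K_0$ and $K_1$, Theorem 1.1 of Devroye et al. (2018) gives

$$\delta\big(\mathcal N(0,K_0),\mathcal N(0,K_1)\big)\le\tfrac32\big\|K_0^{-1/2}(K_1-K_0)K_0^{-1/2}\big\|_{HS}.$$

We apply this to covariances restricted to $\mathcal V_J$. If $K_0$ dominates $\bar\Sigma$, then $K_0^{-1/2}\bar\Sigma^{1/2}$ is a contraction there, and so

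$$\delta\big(\mathcal N(0,K_0),\mathcal N(0,K_1)\big)\le\tfrac32\big\|\bar\Sigma^{-1/2}(K_1-K_0)\bar\Sigma^{-1/2}\big\|_{HS}. \tag{8}$$

Because $P_J$ commutes with $\bar\Sigma$, computing the right side on the whole space can only increase it. The same holds with $\bar\Sigma^u$ in place of $\bar\Sigma$.

## 6. Bounds from the refinement equation

**The limit in (2).** Write $a(z)=(1+z)\tilde a(z)$ and $e^{(m)}(z)=\prod_{l<m}\tilde a(z^{2^l})$. Then $d^{(m)}(z)=(1-z^{2^m})e^{(m)}(z)$, and $e^{(m)}$ has degree below $N2^m$. For $i<N2^m$ we have $e_i^{(m)}=\sum_{k=0}^{N-1}d^{(m)}_{i-k2^m}$. Hence, for $1\le q\le\infty$,

$$N^{-1}|e^{(m)}|_q\le|d^{(m)}|_q\le2|e^{(m)}|_q .$$

Each coefficient of $e^{(m+m')}(z)=e^{(m)}(z)e^{(m')}(z^{2^m})$ is a sum of at most $N$ products. So $N|e^{(m)}|_q$ is submultiplicative in $m$, and the limit exists. It is finite because $e^{(m)}(1)=1$ forces $|e^{(m)}|_q\ge1/(N2^m)$. Concavity of $\tau$ follows from Hölder's inequality.

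**An expansion of $\phi$.** Let $\Lambda(t)=(1-|t|)_+$ and $f_m(t)=\sum_ia_i^{(m)}\Lambda(2^mt-i)$. The operators

$$f\mapsto\sum_i\langle f,2^m\phi(2^m\cdot-i)\rangle\,\Lambda(2^m\cdot-i)$$

are uniformly bounded on $L_2$ and converge to the identity on continuous functions of compact support. Hence $f_m\to\phi$ in $L_2$.

The refinement polynomial of $\Lambda$ is $(1+z)^2/(2z)$, which agrees with $a(z)$ at $z=\pm1$. So $a(z)-(1+z)^2/(2z)=(1-z^2)R(z)$ for a Laurent polynomial $R$. In the basis $\Lambda(2^{m+1}t-i)$, the difference $f_{m+1}-f_m$ then has coefficients $R(z)d^{(m)}(z^2)$. With the compactly supported Lipschitz function $\chi(t)=\sum_iR_i\Lambda(2t-i)$, we obtain

$$\phi(t)=\Lambda(t)+\sum_{m\ge0}\sum_id_i^{(m)}\chi(2^mt-i). \tag{9}$$

**Proof of (6).** A combination $\sum_k c_k\psi_{jk}$ is a combination of the $\phi_{j+1,k}$ with coefficient norms at most $C|c|_\infty$ and $|c|_2$. It therefore suffices to decompose $\sum_kc_k\phi_{jk}$.

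Sort the terms of (9) into the classes

$$S_{0m}=\{i:2^{m\alpha}|d_i^{(m)}|\le1\},\qquad S_{\nu m}=\{i:2^{\nu-1}<2^{m\alpha}|d_i^{(m)}|\le2^\nu\}\quad(\nu\ge1).$$

Let $g^\nu$ be the sum of the terms in class $\nu$. The term $\Lambda$ is placed in $g^0$ and is bounded in the same way as the terms with $m=0$. Put $G_\nu c=\sum_kc_kg^\nu_{jk}$.

The part of $G_\nu c$ coming from a given $m$ has the form $\varphi_m(t)=2^{j/2}\sum_ic_i'\chi(2^{j+m}t-i)$ with $c'$ periodic. At most $N+1$ translates overlap, so over one period

$$|c'|_\infty\le C2^{\nu-m\alpha}|c|_\infty,\qquad |c'|_2^2\le C|c|_2^2\sum_{i\in S_{\nu m}}|d_i^{(m)}|^2 .$$

The first bound in (6) now follows from

$$\sum_{m\ge0}2^{-m\alpha}\min\big(1,2^{j+m}|t-t'|\big)\le C2^{j\alpha}|t-t'|^\alpha. \tag{10}$$

For the second, $\int\psi=0$ and Poincaré's inequality give $\|\Pi_lf\|\le C2^{-l}\|f'\|$. Splitting the levels at $j+m$,

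$$\bar\sigma_j^2\|\bar\Sigma^{-1/2}\varphi_m\|^2\le C2^{-\beta m}\big(\|\varphi_m\|^2+4^{-j-m}\|\varphi_m'\|^2\big)\le C2^{-(1+\beta)m}|c'|_2^2 .$$

The middle expression is translation invariant, so this holds for translates of $\bar\Sigma$ as well. For $\nu\ge1$,

$$\sum_{i\in S_{\nu m}}|d_i^{(m)}|^2\le C2^{-(\nu-m\alpha)(q-2)}\sum_i|d_i^{(m)}|^q .$$

Therefore

$$\bar\sigma_j^2\|\bar\Sigma^{-1/2}\varphi_m\|^2\le C2^{-2\kappa\nu}2^{-mF(q)/2}|c|_2^2 .$$

For $\nu=0$ the same bound holds with $F(2)$ in place of $F(q)$. Both are positive. Summing the square roots over $m$ proves (6). It also shows that the series converges absolutely, which justifies the regrouping.

**When $p$ is infinite.** Let $h_\infty=-\lim m^{-1}\log_2|d^{(m)}|_\infty$. Then $qh_\infty-1\le\tau(q)\le qh_\infty$. If $h_\infty<\alpha$, then $F(q)\to-\infty$. If $h_\infty\ge\alpha$, then $F(q)\ge2\alpha+\beta>0$ for every $q$, so (3) holds and $p=\infty$.

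If $\phi$ is Hölder($\alpha'$), then $h_\infty\ge\alpha'$, because $d_i^{(m)}$ is a difference of neighboring averages of $\phi$. Conversely, (9) and (10) show that $\phi$ is Hölder($\alpha'$) for $0<\alpha'<\min(h_\infty,1)$. Thus $p=\infty$ exactly when $\phi$ is Hölder of every order below $\alpha$.

## 7. Haar and Daubechies bases

For the Haar basis, $d^{(m)}(z)=1-z^{2^m}$. Hence $\tau\equiv0$, condition (3) holds, and

$$p=2+\frac{1+\beta}{\alpha},\qquad x_*=\frac{(1+\beta)^2}{(1+\beta)^2+\alpha(3+2\beta)} .$$

The cancellation in Section 3.1 has a simple form here. At the midpoint of a dyadic interval of length $2^{-j}$, take the difference between the averages of the process over the two adjacent intervals of length $2^{-j-m}$, where $m\ge2$. This jump has mean at most $M2^{-(j+m)\alpha}$ in absolute value, and variance

$$2^{j+2}\sigma_j^2+\sum_{l=j+1}^{j+m-1}2^{l+1}\sigma_l^2 .$$

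Subtracting the variance of the same statistic at a midpoint of the next level leaves $2^{j+2}(\sigma_j^2-\sigma_{j+1}^2)$. A similar comparison of differences across and within blocks is used to detect JPEG compression (Fan and de Queiroz, 2003).

For the Daubechies wavelet with four coefficients,

$$\tilde a(z)=(1+z)(\rho_1+\rho_2z),\qquad \rho_1=\frac{1+\sqrt3}4,\quad\rho_2=\frac{1-\sqrt3}4 .$$

Its multifractal structure was studied by Daubechies and Lagarias (1994), and the formula we need is quickly checked. Put $\varrho=\rho_1^q+|\rho_2|^q$. For $q\ge2$ we have $\varrho\ge2^{1-q}$, since $\rho_1^2+\rho_2^2=1/2$. The identity

$$(1-z)e^{(m)}(z)=(1-z^{2^m})\prod_{l<m}\big(\rho_1+\rho_2z^{2^l}\big)$$

gives $|(1-z)e^{(m)}|_q^q=2\varrho^m$, and so $|e^{(m)}|_q\ge c\varrho^{m/q}$. In the other direction,

$$e^{(m+1)}_{2i+1}=\tfrac12e_i^{(m)},\qquad e^{(m+1)}_{2i}=\tfrac12e_i^{(m)}-\rho_2\big(e_i^{(m)}-e_{i-1}^{(m)}\big).$$

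Thus $|e^{(m+1)}|_q\le2^{1/q-1}|e^{(m)}|_q+C\varrho^{m/q}$, which gives $|e^{(m)}|_q\le C(m+1)\varrho^{m/q}$. It follows that $\tau(q)=-\log_2\varrho$ for $q\ge2$. In particular $\tau(2)=1$, so (3) holds. For $\alpha>-\log_2\rho_1\approx0.550$, the index $p$ is the solution in $(2,\infty)$ of

$$\left(\frac{\sqrt3+1}4\right)^p+\left(\frac{\sqrt3-1}4\right)^p=2^{\,1+\beta-\alpha(p-2)},$$

and otherwise $p=\infty$.

The Daubechies scaling functions with six or more coefficients are continuously differentiable (Daubechies, 1992, Chapter 7), so they have $p=\infty$. For $\alpha=3/4$ and $\beta=-1/2$, where $x_c=1/4$, the three cases compare as follows.

| Basis | $p$ | $x_*$ | $r_j$ at $j=x_cJ$ |
|---|---|---|---|
| Haar | $8/3$ | $1/7$ | $n^{-3/32}$ |
| Daubechies, four coefficients | $\approx10.0$ | $\approx0.235$ | $\approx n^{-0.025}$ |
| Daubechies, six or more coefficients | $\infty$ | $1/4$ | $1$ |
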